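# Explore and Code: compressing one unlabelled graph with sublinear overhead under any tractable exchangeable model

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to its entropy can an unlabelled graph be compressed in polynomial time? Discarding the vertex order of an $n$-vertex graph $G$ should save $\log(n!/|\mathrm{Aut}\,G|)$ bits. The general methods that guarantee this saving need a canonical form of $G$, as well as further data over which to amortise a start-up cost. We show that both can be avoided at a price of $o(n)$ bits.

Let $P$ be any exchangeable distribution whose adjacency matrix, read row by row, has efficiently computable prefix probabilities. We construct a deterministic polynomial-time code that stores the isomorphism class $[G]$ of any single graph in the support of $P$ in
$$-\log P([G])+O\big(n\log\log n/\sqrt{\log n}\big)$$
bits. For connected graphs of bounded degree the overhead falls to $O(n^{2/3}\log n)$.

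For long datasets no probabilistic model is needed: the order bits can be recovered up to $O(n2^{-(\log n)^\alpha})$ per graph, for a constant $\alpha>0$. Improving this last, model-independent bound to $n^{1-\varepsilon}$ would place graph isomorphism in BPP.

## 1 Introduction

The entropy of a source limits how far it can be compressed. For ordered data, arithmetic coding attains the limit whenever the probability of the next symbol can be computed. The vertices of a molecule or of an anonymised network have no order, so the object to be stored is an isomorphism class. Its entropy can be lower than that of the adjacency matrix by $\log n!$ bits, which for sparse graphs is a leading-order difference. We ask whether unlabelled graphs admit a coding theorem of similar generality. Two obstacles stand in the way.

*O1. Graph isomorphism (GI).* Bouritsas, Loukas, Karalias and Bronstein [1] put this first among the challenges of graph compression. The natural route to the entropy gives one codeword to each isomorphism class, and doing so would solve GI. Their Partition and Code method therefore tests isomorphism only on subgraphs of constant size $k$, which by their analysis saves up to about $n\log k$ bits.

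*O2. Initial bits.* Bits-back coding recovers the cost of the vertex order by storing other data in it [9]. With a single graph there is no other data. One can store one part of the graph in the order of another, but the intermediate descriptions then contain arbitrary choices. Naming the half of the vertices described so far may alone cost about $n$ bits, even for a source of entropy zero.

An overhead of $\Theta(n)$ is significant. For trees and planar graphs it has the same order as the whole entropy.

**The Explore and Code framework.** We describe the graph in thin layers. After a colouring that costs $o(n)$ bits, each layer is determined by the layers before it, so the intermediate descriptions contain few arbitrary choices. We also arrange that each of them can be canonised by solving problems of polylogarithmic size. A stack coder moves between these descriptions. Its output is governed by the most expensive one, and none is much more expensive than the unlabelled graph itself.

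**Theoretical results.** Theorem 1, our main result, gives overhead $o(n)$ for a single graph under every exchangeable model with computable row-by-row prefix probabilities. It holds for every graph of positive probability, including highly symmetric graphs and hard instances of GI. Theorem 2 gives a smaller overhead per graph for datasets, on top of any efficient prefix code for labelled graphs. Theorem 3 shows that a polynomial improvement in that model-independent setting would yield a randomised polynomial-time algorithm for GI.

## 2 Related work

**Codes for particular sources.** Answering a question of Turán [2], Naor [3] encoded unlabelled graphs in $\binom n2-n\log n+O(n)$ bits. Choi and Szpankowski [4] came within $O(n)$ bits of the structural entropy of Erdős–Rényi graphs. We borrow their device of describing a row by its number of ones in each set of interchangeable vertices. Preferential attachment graphs are treated in [5]. Each of these codes is designed for one source.

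**Bits-back approaches.** Bits-back coding with asymmetric numeral systems [6, 7] was applied to multisets by Severo et al. [8]. The closest work to ours is the shuffle coding of Kunze et al. [9]. It attains the ideal rate under general exchangeable models, but requires canonical forms and automorphism groups, and does not realise the saving on the first graph. Its successor [10] interleaves the ordering with the coding in order to handle single graphs, and has a fast variant that approximates the symmetries. Coding a vertex by its orbit is an idea from this line of work.

To our knowledge, no earlier polynomial-time code has a proven $o(n)$ overhead on every graph under a general class of models.

**Isomorphism testing.** Reducing degrees by individualising vertices is due to Zemlyachenko [11]. Schneider and Schweitzer [12] use sublinearly many individualisations to limit colour classes. Kiefer and Neuen [13] combine individualisation with edge flips and splitting into components. Our exploration builds on these ideas, with the further requirement that a decoder can follow it while seeing only part of the graph.

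We canonise with the tower-of-groups method [14, 16] and Babai's algorithms [17, 18]. Recent isomorphism tests take time $n^{O(\log n)}$ [21] and $n^{o(\log n)}$ [22]. Estimating $|\mathrm{Aut}\,G|$ from a description length, as in Theorem 3, follows Allender et al. [20].

## 3 Preliminaries

Logarithms are in base 2. Graphs are simple and undirected, on $V=\{1,\dots,n\}$. The decoder knows $n$, which we may assume to be large.

**Models.** The isomorphism class $[G]$ contains $n!/|\mathrm{Aut}\,G|$ labelled graphs. A distribution $P$ on labelled graphs is *exchangeable* if it is constant on each class. The *ideal length* of $G$ is then
$$\mathrm L^*(G)=-\log P([G])=-\log P(G)-\log\frac{n!}{|\mathrm{Aut}\,G|}.$$
Its expectation under $P$ is the *structural entropy*. No prefix code from which $[G]$ can be recovered has smaller expected length.

We call $P$ *tractable* if, when the upper triangle of the adjacency matrix is read row by row, the probability of every prefix is a rational number computable in polynomial time. Our algorithms use $P$ only through these probabilities. Examples are $G(n,p)$ with rational $p$, $G(n,m)$, and uniform $D$-regular graphs for fixed $D$. In the last case, completions are counted by dynamic programming over histograms of residual degrees.

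**Structures.** A *structure* $X$ consists of a colouring of $V$ by strings and a symmetric matrix with zero diagonal and entries in $\{0,1,*\}$. An entry $*$ is unrevealed. Isomorphisms preserve colours and entries, and a rule is *equivariant* if it commutes with them. A set $T$ is a *twin set* if every permutation of $T$, fixing the other vertices, is an automorphism.

To *canonise* $X$ is to compute generators of $\mathrm{Aut}\,X$ and a relabelling $\pi$ such that $\pi X$ depends only on the isomorphism class of $X$. Ordering the orbits of $\mathrm{Aut}\,X$ by their least label under $\pi$ is then equivariant.

**Known algorithms.** We use three published results.

* **(F1)** [17, 18; see also 23, §2.3]. There is a constant $c\ge2$ with the following property. Given $\Gamma\le\mathrm{Sym}(k)$ and a string $\sigma$ of length $k$, one can compute the stabiliser of $\sigma$ in $\Gamma$, and an element $\gamma\in\Gamma$ such that $\gamma\sigma$ depends only on $\Gamma$ and the orbit $\Gamma\sigma$. The time is $\exp(O((\log k)^c))$, plus a polynomial in the input length.
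* **(F2)** [15, 16]. Vertex-coloured graphs of bounded degree can be canonised in polynomial time.
* **(F3)** [19]. For permutation groups given by generators, one can compute orbits, point stabilisers, and preimages of elements and subgroups under an induced action in polynomial time.

To avoid any dependence on generators in (F1), we always pass the same generating set for a given group. For each $i,j$, it contains the lexicographically least element that fixes $1,\dots,i-1$ and maps $i$ to $j$, if there is one. This set is computable by (F3).

## 4 The Explore and Code framework

### 4.1 Step 1. Exploration

The encoder chooses a vertex colouring $\chi$ and disjoint non-empty *layers* $B_1,\dots,B_J\subseteq V$. At time $j$, the vertices of $B_1\cup\dots\cup B_j$ are *explored*. The *view* $Y_j$ is the structure that shows $\chi$, the layer index of every explored vertex, and all adjacency entries with an explored end. Its other off-diagonal entries are $*$.

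The exploration has *width* $w\ge1$ if a fixed polynomial-time procedure, shared with the decoder, can do the following from each view $Y_j$ alone.

* **(R1)** Equivariantly find $B_{j+1}$, which has at most $w$ vertices, or report that $j=J$.
* **(R2)** Equivariantly split the unexplored vertices into an ordered list of classes, each of which is a twin set of $Y_j$ or has at most $w$ vertices.
* **(R3)** Canonise $Y_j$ together with any additional vertex colouring.

### 4.2 Step 2. Elementary moves

We pass from one view to the next through structures called *states*, using three moves.

* *Mark:* give the next unused number to one vertex in a set $F$ of unmarked vertices. Marks are part of the colouring.
* *Unmark:* remove the most recent mark.
* *Reveal:* disclose the entries between a marked vertex $v$ and a twin set $T$.

To *pin* a set is to mark its vertices one at a time, with $F$ consisting of those not yet marked. To *unpin* it is to remove these marks. The passage from $Y_j$ to $Y_{j+1}$ is as follows.

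1. Give $B=B_{j+1}$ its layer index and pin it.
2. For each $v\in B$ in order of marks, consider the vertices whose entry with $v$ is $*$. Group them by their class in (R2), their mark if any, and their entries with earlier vertices of $B$. Treat the groups $T$ in lexicographic order.
   * If $|T|=1$ or $|T|>w$, reveal the entries between $v$ and $T$ in one move.
   * Otherwise pin $T$, reveal these entries singly in order of marks, and unpin $T$.
3. Unpin $B$.

A group with $|T|>w$ lies in a twin set of $Y_j$, avoids $B$, and agrees on everything revealed since $Y_j$. It is therefore still a twin set, as the reveal move requires. At most $2w$ marks are present at any time.

### 4.3 Step 3. Entropy coding

The message is a non-negative integer, used as a stack [6]. Given positive integer weights $f_1,\dots,f_k$ with sum $M$, put
$$\mathrm{push}_i(x)=M\lfloor x/f_i\rfloor+(f_1+\dots+f_{i-1})+(x\bmod f_i).$$
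This is a bijection from pairs $(i,x)$ to the non-negative integers. Its inverse, *pop*, is thus defined for every message, including $0$. If $y=\mathrm{push}_i(x)$, then
$$y\le (M/f_i)\,x+M,\qquad x\le (f_i/M)\,y+M. \tag{1}$$

For a state $X$, let $p(X)$ be the probability that a graph drawn from $P$ agrees with the revealed entries. These entries form some complete rows and part of one more row. After relabelling they are a prefix, so $p(X)$ is computable when $P$ is exchangeable and tractable.

For a reveal move from $X$, let $X^h$ be an outcome with $h$ ones, and set
$$q_h=\binom{|T|}{h}\frac{p(X^h)}{p(X)},\qquad 0\le h\le |T|.$$
All outcomes with $h$ ones are isomorphic, so $\sum_hq_h=1$. Each move has a symbol:

| Move | Symbol | Weights | Encoder | Decoder |
|---|---|---|---|---|
| Mark $v\in F$ in state $X$ | orbit of $v$ under $\mathrm{Aut}\,X$ | sizes of the orbits in $F$ | push | pop |
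| Unmark $v$, leaving state $X$ | orbit of $v$ under $\mathrm{Aut}\,X$ | sizes of the orbits in $F$ | pop | push |
| Reveal | number $h$ of ones | $1+\lfloor n^4q_h\rfloor$ | push | pop |

In an unmark move, $F$ is the set used when that mark was placed.

The encoder starts from $Y_J$ and the message $0$, and runs the moves backwards. To undo an unmark move, it pops an orbit and marks any vertex in it. The message therefore decides the order in which each set is pinned. The decoder runs forwards from $Y_0$.

**Proposition 1.** *Let $P$ be exchangeable and tractable, let $P(G)>0$, and consider an exploration of $G$ of width $w$. Suppose the decoder knows how many vertices have each colour of $\chi$, and let $N_\chi$ be the number of colourings with these counts. The procedure above transmits $Y_J$ up to isomorphism in polynomial time, with a self-delimiting message of length at most*
$$\mathrm L^*(G)+\log N_\chi+2w\log n+O(\log n).$$

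## 5 Theoretical analysis: sublinear overheads

Every graph has an exploration for which the extra terms in Proposition 1 are $o(n)$, and which leaves only an inexpensive remainder. This gives our main result.

**Theorem 1.** *Let $P$ be exchangeable and tractable.*

*(a) There is a prefix code, with deterministic polynomial-time encoding and decoding, that recovers every $G$ with $P(G)>0$ up to isomorphism and has length*
$$\mathrm L(G)\le \mathrm L^*(G)+O\!\left(\frac{n\log\log n}{\sqrt{\log n}}\right).$$

*(b) For each fixed $D$ there is such a code for connected graphs of maximum degree at most $D$, with*
$$\mathrm L(G)\le \mathrm L^*(G)+O(n^{2/3}\log n).$$

*The implied constants do not depend on $P$ or $G$.*

Taking expectations in (a), every tractable exchangeable source can be compressed to its structural entropy plus $o(n)$, one graph at a time. Isomorphic graphs may receive different codewords, which is why the theorem does not solve GI. The code in (a) calls (F1) only on strings of polylogarithmic length. It thus keeps the principle of [1], solving isomorphism only for small objects, while recovering all but $o(n)$ of the order bits.

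For datasets we can dispense with the model. An *order code with loss $r=r(n)\ge0$* is a pair of deterministic algorithms, running in time polynomial in $n$ and $\log(x+2)$. The first maps a graph $G$ and an integer $x\ge0$ to a graph $H\cong G$ and an integer $y\ge0$ with
$$y+1\le 2^{r}\left(1+\frac{x}{|[G]|}\right). \tag{2}$$
The second recovers $x$ from $(H,y)$.

**Theorem 2.** *There is an order code with loss $r=O(n2^{-(\log n)^\alpha})$, where $\alpha=1/c$.*

*Consequently, take any prefix code for labelled graphs with polynomial-time encoding and decoding, and let $\bar{\mathrm L}(G)$ be its greatest length on $[G]$. For $N$ known to the decoder, any $n$-vertex graphs $G_1,\dots,G_N$ can be stored up to isomorphism, in polynomial time, in a file of at most*
$$\sum_{i=1}^N\left(\bar{\mathrm L}(G_i)-\log\frac{n!}{|\mathrm{Aut}\,G_i|}+r+1\right)+\log n!+1$$
*bits.*

The form of this loss is tied to the complexity of GI.

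**Theorem 3.** *If there is an order code with loss $O(n2^{-(\log n)^\beta})$, where $0<\beta<1$, then isomorphism of $m$-vertex graphs can be decided with bounded error in time $\exp(O((\log m)^{1/\beta}))$. If there is one with loss $O(n^{1-\varepsilon})$ for some $\varepsilon>0$, then GI is in BPP.*

Theorem 3 concerns order codes. It gives no lower bound for codes tailored to a model, and we do not claim that the rates in Theorem 1 are optimal. All proofs are in Appendix A.

## 6 Conclusion

For exchangeable sources with computable row-by-row probabilities, neither graph isomorphism nor initial bits force a linear overhead. A single graph can be stored within $o(n)$ bits of its ideal length in polynomial time.

Our bounds are asymptotic, and we have not attempted a practical implementation. We leave open whether the single-graph overhead can match that of Theorem 2. We also leave open whether Theorem 1 extends to models that supply only probabilities of induced subgraphs.

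## Appendix A. Theoretical analysis

### A.1 Why are no initial bits needed? Proof of Proposition 1

*Correctness.* Whatever orbits the encoder pops, it obtains an order on each pinned set. Every choice of these orders gives a valid forward run. Once the order of a layer is chosen, its groups and their order are determined, so the encoder knows which move to undo next. Write the resulting run as $X_0=Y_0,X_1,\dots,X_R=Y_J$, where $R=O(n^2)$.

Assigning a layer index needs no symbol and leaves the automorphism group unchanged, by (R1). We treat it as part of the following move.

By (R1) and (R2), the sets $F$ and $T$ are determined equivariantly from the state on either side of their move. In particular, $F$ is a union of orbits. The symbol of a mark or reveal move determines the next state up to isomorphism. The symbol of an unmark move can be computed from any copy of the current state. The decoder can construct a copy of $Y_0$ from the colour counts. By induction, after $i$ moves it holds a copy of $X_i$ and the same integer that the encoder held at $X_i$.

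The orbits can be computed and ordered by (R3). In stages 1 and 2 of Section 4.2, a state consists of $Y_j$, marks, and entries incident with marked vertices. The last two can be recorded as an additional vertex colouring. In stage 3, a state is $Y_{j+1}$ with marks.

*A potential.* Define
$$Q(X)=p(X)\,\frac{n!}{|\mathrm{Aut}\,X|}.$$
By exchangeability, this is the sum of $p$ over the distinct relabellings of $X$. Every graph in $[G]$ agrees with some relabelling of $X_i$. Hence
$$Q(X_i)\ge P([G])\quad\text{for all }i,\qquad Q(X_0)=N_\chi. \tag{3}$$

Let $\lambda_i$ be the multiplier in (1) for the encoder's operation at move $i$. It is $M/f$ for a push and $f/M$ for a pop, where $f$ is the weight of the symbol. There are three cases.

* *Mark, with orbit $\omega$.* By the orbit–stabiliser theorem, $Q(X_i)=|\omega|\,Q(X_{i-1})$. Thus
$$\lambda_i=\frac{|F|}{|\omega|}=|F|\,\frac{Q(X_{i-1})}{Q(X_i)}.$$
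* *Unmark.* In the same way,
$$\lambda_i=\frac{|\omega|}{|F|}=\frac1{|F|}\,\frac{Q(X_{i-1})}{Q(X_i)}.$$
* *Reveal, with $h$ ones.* The group $\mathrm{Aut}\,X_{i-1}$ fixes $v$, preserves $T$, and is transitive on the $h$-subsets of $T$. The stabiliser of the subset receiving ones is $\mathrm{Aut}\,X_i$, which therefore has index $\binom{|T|}h$. This gives $Q(X_i)=q_hQ(X_{i-1})$. The weights sum to at most $n^4+n+1$, so
$$\lambda_i\le(1+2n^{-3})\,\frac{Q(X_{i-1})}{Q(X_i)}.$$

Multiply these relations over the first $\tau$ moves. The potentials telescope, and each unmark cancels the factor $|F|$ of its matching mark. At most $2w$ marks are unmatched, and there are at most $n^2/2$ reveals. By (3),
$$\prod_{i\le\tau}\lambda_i\le\frac{2n^{2w}N_\chi}{P([G])}\qquad(0\le\tau\le R). \tag{4}$$

*Message length.* Let $x_i$ be the encoder's integer at $X_i$. Then $x_R=0$, and (1) gives $x_{i-1}\le\lambda_ix_i+2n^4$. Therefore
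$$x_0\le2n^4\sum_{\tau=0}^{R-1}\prod_{i\le\tau}\lambda_i\le\frac{4Rn^{2w+4}N_\chi}{P([G])}.$$
Since $\lambda_i\le2n^4$, every $x_i$ has polynomially many bits. The running time is therefore polynomial, and $O(\log n)$ further bits specify the length of $x_0$. ∎

### A.2 Reducing to bounded degree

Fix an integer $s\ge3$ and put $d=4s^2$. Let $A$ be the adjacency matrix of $G$. Given an ordered set $S$ of *seeds*, the *cells* are the classes of $V\setminus S$ with equal adjacency vectors to $S$. We order the cells lexicographically by these vectors.

**Lemma 1.** *In polynomial time one can find a non-empty ordered set $S$ with $|S|\le1+n(\log n+1)/s$, a graph $\Delta$ on $V\setminus S$ of maximum degree at most $d$, and a symmetric $\{0,1\}$-valued function $\delta$ on pairs of cells, such that for distinct $u,v\notin S$,*
$$A(u,v)\ne\delta(\mathrm{cell}(u),\mathrm{cell}(v))\iff uv\in\Delta.$$

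*Proof.* Start with one arbitrary seed, and partition all of $V$ into *blocks* by adjacency to the current seeds. For a vertex $v$ and a block $C$, let $e(v,C)$ be the smaller of the numbers of zeros and ones in row $v$ on $C$. While some $v$ has $\sum_Ce(v,C)\ge s$, append it to the seeds.

Each step moves at least $s$ vertices into blocks of at most half their previous size. This happens to a given vertex at most $\log n$ times, so there are at most $n\log n/s$ steps.

For final blocks $C,C'$, let $\delta(C,C')$ be the majority value of $A$ on $C\times C'$, with ties resolved as $0$. Let $\mu\le1/2$ be the fraction of pairs with the other value. For independent uniform $u,u'\in C$ and $v,v'\in C'$,
$$\begin{aligned}
\mu\le2\mu(1-\mu)&=\Pr[A(u,v)\ne A(u',v')]\\
&\le\Pr[A(u,v)\ne A(u',v)]+\Pr[A(u',v)\ne A(u',v')]\\
&\le\frac{2\,\mathbb E\,e(v,C)}{|C|}+\frac{2\,\mathbb E\,e(u',C')}{|C'|}.
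\end{aligned}$$
Multiply by $|C||C'|$ and sum over ordered pairs of blocks. The number of ordered vertex pairs on which $A$ differs from $\delta$ is at most $4\sum_{v,C}e(v,C)<4ns$.

In the graph formed by these pairs, ignoring loops, fewer than $n/s$ vertices have degree above $d$. Append them to the seeds, and let $\Delta$ be the graph induced on the non-seeds. Every cell lies in one of the blocks, so $\delta$ is defined on pairs of cells. ∎

Call a cell *large* if it has more than $2d+1$ vertices, and *small* otherwise. For $u\notin S$ and a large cell $C$, the majority value of row $u$ on $C\setminus\{u\}$ is $\delta(\mathrm{cell}(u),C)$. Thus **the $\Delta$-neighbours of $u$ in large cells can be read from row $u$**, once the cells are known.

### A.3 Canonising from small parts

A *$K$-decomposition* of a structure declares each colour class *bound* or *free*, and partitions the free vertices into *pieces*, subject to two conditions.

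1. Every bound colour class and every piece has at most $K$ vertices.
2. For $v$ free and $u$ outside the piece of $v$, the entry at $(u,v)$ depends only on the colours of $u$ and $v$.

**Lemma 2.** *A structure with an equivariantly computed $K$-decomposition can be canonised in time $\mathrm{poly}(n)\exp(O((\log K)^c))$.*

*Proof.* First restrict to the bound vertices. Relabel them so that their classes $C_1,C_2,\dots$ occupy consecutive intervals in order of colour, and put $\Gamma=\prod_i\mathrm{Sym}(C_i)$.

Treat the pairs $i\le j$ in a fixed order. The entries on $C_i\times C_j$ form a string of length at most $K^2$. Apply (F1) to this string and the group that $\Gamma$ induces on its positions. Using (F3), lift the canonising element to $\Gamma$ and apply it to the structure. Then replace $\Gamma$ by the stabiliser of the resulting string.

Run this procedure on two isomorphic inputs. We claim that after each step the two groups are equal and the two structures lie in one orbit of that group. This holds initially. If it holds before a step, the two strings receive the same canonical form. Any element of the old group carrying one new structure to the other then stabilises that form, and so belongs to the new group.

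At the end, $\Gamma$ consists exactly of the colour-preserving permutations that preserve every entry. The two structures therefore coincide, and $\Gamma$ is their automorphism group.

Canonise each piece in the same way. List the bound part first, followed by the pieces sorted by canonical form. By condition 2, the result depends only on the isomorphism class.

By equivariance, every automorphism permutes the pieces. Conversely, by condition 2, any automorphism of the bound part, combined with any permutation of the pieces by isomorphisms, is an automorphism. Generators are thus given by those of the individual parts, together with swaps of isomorphic pieces. ∎

### A.4 An exploration that the decoder can follow

A *search* from a set of unexplored vertices takes that set as its first layer. Each later layer consists of the unexplored $\Delta$-neighbours of the preceding one. A *full* search continues until there are none. A *short* search stops after the first layer that brings its total to at least $s$ vertices. Empty layers are omitted throughout.

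**Phase I.**

1. Take $S$ as the first layer.
2. Take each small cell as a layer, in order.
3. While the subgraph of $\Delta$ on the unexplored vertices has a component of size at least $s$, choose a vertex in it, called a *centre*, and run a short search from it.
4. For each layer of steps 2 and 3 in turn, run a full search from its unexplored $\Delta$-neighbours.

There are at most $n/s$ centres. The layers of steps 2 and 3 have at most $sd$ vertices. After step 3, every component of the unexplored subgraph has fewer than $s$ vertices. Each search in step 4 exhausts at most $sd^2$ of these components, so its layers have at most $s^2d^2$ vertices.

Let $W$ be the set left unexplored by Phase I. It lies in large cells and is a union of components of $\Delta$, each with fewer than $s$ vertices.

**Phase II** has two further integer parameters $b,\ell\ge1$. Put $t=\lceil n/b\rceil$.

5. For each cell $C$ with $|C\cap W|\le b$ in turn, run a full search from its unexplored vertices.
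6. Choose a *root* in each remaining component with more than $\ell$ vertices. Divide the roots into at most $t$ batches of size at most $b$, and run a full search from each batch.

These layers have at most $sb$ vertices.

The colouring $\chi$ gives each seed, each centre and each batch its own colour, recording its role and index. All other vertices share one colour.

**Lemma 3.** *Let $K=s^2d^3$. This exploration satisfies (R1) and (R2) with $w=\max(|S|,K,sdb)$. The canonisation in (R3) takes time $\mathrm{poly}(n)\exp(O((\log K)^c))$. The same time bound holds if Phase II is replaced by the single layer $W$.*

*Proof.* In $Y_0$ the next layer is given by $\chi$, the colour classes are twin sets, and canonisation amounts to sorting. Assume $j\ge1$, so that the cells are visible in $Y_j$.

Let $\Delta_j$ consist of the edges of $\Delta$ with at least one explored end and at least one end in a large cell. All small cells are explored before any vertex of a large cell. Every edge of $\Delta_j$ can therefore be written as $uv$, with $u$ explored and $v$ in a large cell. By the observation after Lemma 1, $\Delta_j$ is equivariantly computable from $Y_j$.

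*(R1).* Replay the schedule up to time $j$. The centres and batches are given by $\chi$. Searches begin only when all unexplored vertices lie in large cells, so $\Delta_j$ contains every edge needed to find the next layer. The set $W$ is known when Phase I ends. The layer sizes were bounded above.

*(R2).* Refine the colour of each non-seed by its cell and by the index of the first layer containing one of its $\Delta_j$-neighbours. Use index $0$ if there is no such layer. This refinement is equivariant, so it changes no isomorphisms. Take its unexplored classes in order of colour.

A class in a small cell has at most $sd$ vertices. A class with non-zero index lies in the $\Delta$-neighbourhood of one layer other than $S$, so it has at most $\max(K,sdb)$ vertices. Any other class lies in a large cell and has no explored $\Delta$-neighbour. Its revealed entries are determined by that cell, so it is a twin set.

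*(R3).* Call a vertex bound if it is a seed, lies in a small cell, lies in an explored Phase I layer, or has a $\Delta_j$-neighbour in such a layer. This property is determined by the refined colour. Each bound class has at most $K$ vertices. Let the pieces be the components of $\Delta_j$ on the free vertices.

During Phase I, a free vertex is unexplored and has no explored $\Delta$-neighbour, so it is isolated in $\Delta_j$. From the end of Phase I onwards, the free vertices are exactly $W$. In both cases the pieces have fewer than $s$ vertices, and no edge of $\Delta_j$ leaves a piece.

Now let $v$ be free, so that its cell is large, and let $u$ lie outside its piece.

* If both are unexplored, their entry is $*$.
* If $u$ is a seed, the entry is determined by $\chi(u)$ and the cell of $v$.
* Otherwise the pair has an explored end and an end in a large cell, and is not in $\Delta_j$. It is therefore not in $\Delta$, and its entry is $\delta(\mathrm{cell}(u),\mathrm{cell}(v))$.

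The two colours determine both the case and the entry. We thus have a $K$-decomposition, and it remains one when further colours are added. Lemma 2 applies. The argument for (R3) did not depend on how $W$ is divided into layers. ∎

### A.5 A single graph: proof of Theorem 1

*(a)* Choose
$$s=\lceil\log^3n\rceil,\qquad b=\left\lceil\frac{n}{sd\log^2n}\right\rceil,\qquad\ell=\lfloor\sqrt{\log n}\rfloor.$$
Then $K$ and $t$ are polylogarithmic. By Lemmas 1 and 3, the exploration has width $w=O(n/\log^2n)$. The codeword has three self-delimiting parts.

*Header.* Send the numbers of seeds and centres and the sizes of the batches. This takes polylogarithmically many bits and determines the colour counts of $\chi$.

*Explored part.* Send $Y_J$ using Proposition 1. There are $O(n/\log^2n)$ seeds and centres. If there are $\rho\le n/\ell$ roots, their positions and batches can be chosen in at most $\binom n\rho t^\rho\le(e\ell t)^{n/\ell}$ ways. Hence
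$$\log N_\chi+2w\log n\le O\!\left(\frac n{\log n}\right)+\frac n\ell\log(e\ell t)=O\!\left(\frac{n\log\log n}{\sqrt{\log n}}\right).$$

*Remainder.* The unexplored vertices form components of $\Delta$ with at most $\ell$ vertices each. They lie in the cells with $|C\cap W|>b$. There are at most $t$ such cells, and the decoder can identify them from its copy of $Y_J$.

Order each component arbitrarily and colour its vertices by their cells. The number of possible ordered coloured graphs is at most
$$\ell\,t^\ell\,2^{\ell^2/2}=n^{1/2+o(1)}.$$
Send the number of occurrences of each, together with the values of $\delta$ on these cells. This costs $n^{1/2+o(1)}$ bits.

The decoder places the listed components on its unexplored vertices in any way that respects the cells. It then fills in the remaining entries from $\delta$ and these components. Within each cell, the unexplored vertices form a twin set of $Y_J$. An isomorphism from $Y_J$ to the decoder's copy can therefore be adjusted on these sets to carry the true components to the placed ones. The adjusted map is an isomorphism from $G$ to the output.

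Adding the three lengths proves (a).

*(b)* Use no seeds and no cells. Put $\Delta=G$ and $s=\lceil n^{1/3}\rceil$, and run only steps 3 and 4, with $\chi$ naming the centres. Since $G$ is connected and $n\ge s$, these steps explore every vertex. The layers have at most $s^2D^2$ vertices and can be found from the views, which gives (R1).

For (R2), classify the unexplored vertices by $\chi$ and by the first layer containing a neighbour. A class with no explored neighbour is a twin set. Every other class has at most $s^2D^3$ vertices.

For (R3), the positions of the $*$ entries are determined by the colours. A view is thus a coloured graph of maximum degree at most $D$, and (F2) applies.

We obtain $w=O(n^{2/3})$ and $\log N_\chi\le(n/s)\log n$. Send the number of centres and apply Proposition 1. ∎

### A.6 Datasets: proof of Theorem 2

Put $s=\lceil2^{(\log n)^\alpha}\log^2n\rceil$. Run Phase I and take $W$ as a last layer, with $\chi$ naming only the seeds and centres. The layers are equivariantly determined by $(G,\chi)$, and $(\log K)^c=O(\log n)$. By Lemma 3, $(G,\chi)$ with any additional colouring can be canonised in polynomial time.

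Given $x$, mark all $n$ vertices one at a time. At each step, pop an orbit of unmarked vertices, with orbit sizes as weights, and mark a vertex in it. By the orbit–stabiliser theorem, the chosen orbit sizes multiply to $|\mathrm{Aut}(G,\chi)|$. The totals of the weights multiply to $n!$. Each multiplier in (1) is at most $1$, so the remaining integer satisfies
$$x'\le x\,\frac{|\mathrm{Aut}(G,\chi)|}{n!}+n^2\le\frac{x}{|[G]|}+n^2.$$

Let $H$ be $G$ relabelled by the marks. The lists of its seeds and centres fit in a fixed number $a=O(n\log^2n/s)$ of bits. Append these bits to $x'$ to form $y$. Then $y+1\le2^a(x'+1)$, which gives (2) with
$$r=a+\log(n^2+1)=O(n2^{-(\log n)^\alpha}).$$
The decoder reads $x'$ and the colouring from $y$, and regards the labels of $H$ as marks. It removes them in reverse order, pushing each orbit, and so recovers $x$.

For a dataset, start with $x_0=0$. Apply the order code to $(G_i,x_{i-1})$ to obtain $(H_i,y_i)$. Form $x_i$ by appending to $y_i$ the labelled codeword of $H_i$, reversed so that it can be read from the least significant end. From $x_i$ the decoder recovers $H_i$ and $y_i$, and then $x_{i-1}$.

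Put $\rho_i=2^{\bar{\mathrm L}(G_i)+r}/|[G_i]|$. Kraft's inequality gives $\rho_i\ge1$, and (2) gives $x_i\le\rho_i(x_{i-1}+n!)$. Hence
$$x_i+n!\le2\rho_i(x_{i-1}+n!).$$
It follows that $x_N<n!\prod_i(2\rho_i)$, which is the claimed bound. ∎

### A.7 The role of graph isomorphism: proof of Theorem 3

We first use the order code to estimate $\log|\mathrm{Aut}\,G|$. Put $M=2^{n^2}\ge|[G]|$, draw $x$ uniformly from $\{0,\dots,M-1\}$, and compute $(H,y)$. By (2),
$$y+1\le2^{r+1}M/|[G]|.$$
The map $x\mapsto(H,y)$ is injective, and $H$ takes at most $|[G]|$ values. So at most $M/16$ values of $x$ give $y+1\le M/(16|[G]|)$. With probability at least $15/16$, the number $\log\big((y+1)\,n!/M\big)$ is therefore within $r+4$ of $\log|\mathrm{Aut}\,G|$.

Now let $E$ and $E'$ be graphs on $m$ vertices. After adding a universal vertex to each, we may assume that both are connected. Form three disjoint unions on $n=2km$ vertices:

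* $G_1$ has $2k$ copies of $E$;
* $G_2$ has $2k$ copies of $E'$;
* $G_3$ has $k$ copies of each.

Then
$$\log\frac{|\mathrm{Aut}\,G_1|\,|\mathrm{Aut}\,G_2|}{|\mathrm{Aut}\,G_3|^2}=
\begin{cases}0&\text{if }E\cong E',\\[2pt] 2\log\binom{2k}k\ge2k&\text{otherwise.}\end{cases}$$
With probability at least $13/16$, three estimates determine this quantity to within $4(r+4)$. They distinguish the two cases whenever $n/m>8(r(n)+4)$.

If $r(n)=O(n2^{-(\log n)^\beta})$, this inequality holds for a multiple $n$ of $2m$ with $\log n=O((\log m)^{1/\beta})$. If $r(n)=O(n^{1-\varepsilon})$, it holds with $n=m^{O(1)}$. The test runs in time polynomial in $n$, which proves both statements. ∎
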